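\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\BR}{\mathfrak{BR}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Hel}{D_{\mathrm{H}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Outperforming an Imperfect Expert: An Inverse-Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the following question: given $L$ demonstrations from an expert who plays a softmax of $Q^*$ with deliberateness $\beta$, by how much can an agent outperform the expert before it has had time to explore? In an MDP with $S$ states, $A$ actions and horizon $H$, the expert loses up to $H\log A/\beta$ per episode. We show that when $L$ is superpolynomial but subexponential in $H$, the agent's minimax loss is
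\[
(1+o(1))\,\kappa\,\frac{(S-1)H}{\beta\log L},\qquad \kappa=\max_{b\ge0}\,b\log\big(1+(A-1)e^{-b}\big).
\]
We also show that reducing the expert's worst-case loss by a large factor $K$ takes $A^{\Theta(\min\{H,SK\})}$ demonstrations, up to polynomial factors. No gap, reachability or concentrability assumption is needed. We first attain the rate with a capped version of informed posterior sampling. We then attain it with a polynomial-time algorithm that never sees a reward.
\end{abstract}

\section{Introduction}

Demonstrations are a common way to spare a reinforcement learning (RL) agent the cost of exploring from scratch. Demonstrators make mistakes, however, and an agent that copies a demonstrator inherits them. If good actions are demonstrated more often than bad ones, the agent may hope to filter the mistakes out. The obstacle is distribution shift. An agent that makes fewer mistakes than the expert reaches states that the expert seldom reaches, and there it has no guidance.

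\citet{hao2023a} give a clean model for this situation. Their expert plays a softmax of the optimal $Q$-function with a \emph{deliberateness} parameter $\beta$. They prove a regret bound for informed posterior sampling (iPSRL) that decays exponentially in the number $L$ of demonstrations. It requires action gaps of at least $\Delta$, a lower bound $\underline p$ on the probability of each state that the optimal policy visits, and $\beta\Delta\ge\log(3(H-1)(A-1)/\underline p)$. The last condition makes the expert so accurate that it completes whole episodes without error with constant probability. It thereby removes the obstacle above.

In this paper, we ask what the demonstrations are worth when the expert errs throughout the episode. Two answers are easy. Cloning the expert takes polynomially many demonstrations and loses up to $H\log A/\beta$ per episode. With about $A^H$ demonstrations, the data contain error-free episodes and nearly all of the loss can be removed. We determine what happens in between: the minimax loss is of order
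\[
\frac{H\log A}{\beta}\,\min\Big\{1,\frac{S}{\log_A L}\Big\},
\]
and we find its exact asymptotic constant. Thus the cost of beating the expert's worst-case loss by a fixed factor is exponential in the smaller of the horizon and the \emph{number of states}. With few states, polynomially many demonstrations suffice however long the horizon is.

The upper bound comes from a fact about MDPs. Suppose a demonstrator plays an optimal action with probability at least $\alpha$ in every state. We show that for every $C>1$, some policy has occupancy at most $C/\alpha$ times the demonstrator's and loss at most a multiple of $1/\log C$. We first use this fact in an ideal algorithm, which is iPSRL with a cap on the occupancy ratio. Its guarantee holds for every prior, and depends on the state space only through coverability and a mutual information. We then give a practical algorithm that uses only counts from the demonstrations. Finally, we prove matching lower bounds. They hold even if the agent knows the rewards and $\beta$, and the dynamics are deterministic.

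\textbf{Related Work.} The softmax expert has also been studied in bandits \citep{hao2023b} and, under a gap assumption and with large $\beta$, in average-reward MDPs \citep{tang2023}. Imitation learning theory mostly aims to match the demonstrator \citep{rajaraman2020,foster2024}. Doing better has been studied through ranked demonstrations \citep{brown2019}, low-temperature sampling \citep{zhang2024}, and offline RL when the data cover an optimal policy \citep{rashidinejad2021,kumar2022}. For a softmax expert, the corresponding concentrability coefficient can be close to $A^H$.

The closest lower bounds are those of \citet{sekhari2023} and \citet{sriraman2026}. They show that recovering a clean expert from noisy demonstrations can take a number of samples exponential in $H$, and the latter paper gives a matching exponential upper bound. Both show that querying the expert online avoids this cost; see also \citet{lee2026}. On the positive side, pessimistic algorithms compete with the best policy that the data cover \citep{liu2020,kidambi2020,zhan2022}, and \citet{kumar2019} discuss the trade-off between coverage and suboptimality.

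These results leave open how good the best covered policy is. We bound its loss sharply, and this determines how close to optimal one can get with fewer than exponentially many demonstrations. To our knowledge, the coverage bound, the $1/\log L$ rate and its dependence on $S$ are new.

\section{Preliminaries}

\paragraph{Episodic Reinforcement Learning.} An MDP has $S\ge2$ states, $A\ge2$ actions, periods $h=0,\dots,H-1$, transition kernels $P_h$, rewards $r_h(s,a)\in[0,1]$ and an initial distribution $\nu$. A Markov policy $\pi$ has expected total reward $J(\pi)$ and occupancies $d^\pi_h(s,a)$ and $d^\pi_h(s)$. We write $\ip{d}{f}=\sum_{h,s,a}d_h(s,a)f_h(s,a)$. The \emph{gap} of an action is $G_h(s,a)=V^*_h(s)-Q^*_h(s,a)$, and we fix an optimal action $a^*_h(s)$ for each $(h,s)$. With $J^*=\max_\pi J(\pi)$, the performance difference lemma \citep{kakade2002} gives
\[
\loss(\pi):=J^*-J(\pi)=\ip{d^\pi}{G}.
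\]
For $\Delta\ge0$, let $\fM$ be the class of MDPs in which $G_h(s,a)\ge\Delta$ whenever $a\ne a^*_h(s)$. Our main case is $\Delta=0$, which is no restriction.

\paragraph{The Expert and the Offline Dataset.} As in \citet{hao2023a}, the expert knows $Q^*$ and plays
\[
\pi^\beta_h(a|s)=\frac{\exp(\beta Q^*_h(s,a))}{\sum_{a'}\exp(\beta Q^*_h(s,a'))},\qquad \beta>0 .
\]
Its occupancy is $d^\beta$. The dataset $\cD_0$ consists of $L\ge1$ independent trajectories $(s_0,a_0,\dots,s_H)$ of $\pi^\beta$. The constant in our results is
\begin{equation}\label{eq:kappa}
\kappa:=\max_{b\ge\beta\Delta}\varphi(b),\qquad \varphi(b):=b\log\big(1+(A-1)e^{-b}\big).
\end{equation}
For $\Delta=0$ we have $\frac14\log^2A\le\kappa\le\log^2A$ (Lemma~\ref{lem:kappa}), and $\kappa\approx0.316$ when $A=2$.

The expert satisfies $\loss(\pi^\beta)\le H\log A/\beta$ (Lemma~\ref{lem:softmax}). It loses at least a third of this amount when every action other than $a^*_h(s)$ has gap $\log A/\beta$.

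\paragraph{Regret.} The agent is given $r,\nu,\beta$ and $\cD_0$, but not $\theta^*=P$. It then plays $T$ episodes. Its regret is $TJ^*$ minus its expected total reward, which equals the expected sum of the gaps of its actions. The Bayesian regret $\BR_T$ is the average of the regret over a prior on $\theta^*$. The minimax regret $\fR^*_T$ is the infimum over agents of the supremum of the regret over $\fM$. The case $T=1$ measures what the demonstrations alone provide.

\paragraph{Coverability.} Let $\bar d_h(s)=\max_\pi d^\pi_h(s)$ and
\[
\Gamma:=\sum_{h=0}^{H-1}\Big(\sum_s\bar d_h(s)-1\Big)\le(S-1)H .
\]
The inner sum is the state version of the cumulative reachability, or coverability, of \citet{xie2023}. If the vectors $d_h^\pi(\cdot)$ span at most $d$ dimensions for each $h$, as in an MDP of rank $d$, then $\Gamma\le(d-1)H$. Indeed, each of them is then a combination of at most $d$ fixed ones with coefficients in $[-1,1]$ \citep{awerbuch2004}.

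\section{The Capped iPSRL Algorithm}

In each episode, iPSRL samples a model from the posterior and plays its optimal policy. Algorithm~\ref{alg:cap} instead plays the best policy that is covered by the expert \emph{of the sampled model}. Occupancies form a polytope, so step (A2) is a linear program. Ties are broken by a fixed rule. Aiming at a target that is easier to learn follows the idea of satisficing Thompson sampling \citep{russo2022}, and caps on the occupancy ratio are familiar from offline RL \citep{zhan2022}.

\begin{algorithm}[h]
\caption{Capped iPSRL}\label{alg:cap}
\begin{algorithmic}
\STATE \textbf{Input:} prior, offline dataset $\cD_0$, parameter $C>1$
\FOR{$t=1,\dots,T$}
\STATE (A1) Sample $\tilde\theta_t$ from the posterior given $\cD_0$ and the previous episodes
\STATE (A2) In the model $\tilde\theta_t$, let $\tilde\pi_t$ maximize $J(\pi)$ subject to $d^\pi\le AC\,d^\beta$ entrywise
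\STATE (A3) Play $\tilde\pi_t$ for one episode
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Cost of the Cap}

In this subsection the demonstrator is any Markov policy $\pi^E$ that gives positive probability to each $a^*_h(s)$. We start with a single state. Write $x_+=\max\{x,0\}$.

\begin{lemma}\label{lem:tent}
Let $p$ be a distribution on actions with $p_*:=p(a^*)>0$. Let $G\ge0$ satisfy $G(a^*)=0$, and let $y$ satisfy $\sum_ap(a)y(a)=0$. Let $\bar g$ be the mean of $G$ under $p$ conditioned on $a\ne a^*$, with $\bar g=0$ if $p_*=1$. For $k>0$ put $f(k)=\min_a\{G(a)+ky(a)\}$. Then
\[
\int_0^\infty f(k)_+\frac{dk}{k}\le\bar g\log\frac1{p_*}
\qquad\text{and}\qquad
f(k)_+\le k\Big(\frac1{p_*}-1\Big)\max_a\big(-y(a)\big).
\]
\end{lemma}

\begin{proof}
Let $y_*=y(a^*)$, so that $f(k)\le ky_*$. Since $y$ has mean zero, $\max_a(-y(a))\ge0$ and $p_*y_*\le(1-p_*)\max_a(-y(a))$. This gives the second claim.

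The first claim is trivial if $y_*\le0$. Otherwise $p_*<1$, and averaging over $a\ne a^*$ gives $f(k)\le\bar g-ky_*p_*/(1-p_*)$. In terms of $x=ky_*/(1-p_*)$, we have $f(k)\le\min\{(1-p_*)x,\ \bar g-p_*x\}$. Since $dk/k=dx/x$, the integral is at most
\[
\int_0^{\bar g}(1-p_*)\,dx+\int_{\bar g}^{\bar g/p_*}\Big(\frac{\bar g}{x}-p_*\Big)dx=\bar g\log\frac1{p_*}.\qedhere
\]
\end{proof}

Apply this notation at each $(h,s)$, with $p=\pi^E_h(\cdot|s)$ and $G=G_h(s,\cdot)$, and define
\[
\alpha:=\min_{h,s}p_*,\qquad \psi:=\max_{h,s}\ \bar g\log(1/p_*).
\]
For the softmax expert on an MDP in $\fM$, Lemma~\ref{lem:softmax} gives
\begin{equation}\label{eq:alphapsi}
\alpha\ge1/A,\qquad\psi\le\kappa/\beta .
\end{equation}

The next lemma is the main step. Think of $\lambda$ as a penalty for visiting poorly covered pairs. We improve on the demonstrator by one step of policy iteration, giving the penalty a weight $k$. By Lemma~\ref{lem:tent}, each state is costly only on a short range of $\log k$. Some $k$ must therefore be cheap for most states at once.

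\begin{lemma}\label{lem:dual}
Let $d^E$ be the occupancy of $\pi^E$. For every $\lambda=(\lambda_h(s,a))\ge0$ and $C>1$, there is a Markov policy $\pi$ with
\[
\loss(\pi)+\ip{d^\pi}{\lambda}\le\frac{\psi\Gamma}{\log C}+\frac C\alpha\ip{d^E}{\lambda}.
\]
\end{lemma}

\begin{proof}
Write $\Lambda(\pi)=\ip{d^\pi}{\lambda}$ and $\Lambda_E=\Lambda(\pi^E)$. Let $U_h(s,a)$ be the expected penalty from period $h$ onward when $a$ is played in $s$ and $\pi^E$ is followed afterwards. Put
\[
y_h(s,a)=U_h(s,a)-\sum_{a'}\pi^E_h(a'|s)U_h(s,a').
\]
Then $y_h(s,\cdot)$ has mean zero under $\pi^E_h(\cdot|s)$. By the performance difference lemma, every Markov policy satisfies
\begin{equation}\label{eq:pdl}
\ip{d^\pi}{y}=\Lambda(\pi)-\Lambda_E .
\end{equation}
Let $f_{h,s}(k)=\min_a\{G_h(s,a)+ky_h(s,a)\}$, and let $\pi^k$ play a minimizing action at each $(h,s)$. By \eqref{eq:pdl},
\begin{equation}\label{eq:pik}
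\loss(\pi^k)+k\big(\Lambda(\pi^k)-\Lambda_E\big)=\sum_{h,s}d^{\pi^k}_h(s)f_{h,s}(k)\le\sum_{h,s}\bar d_h(s)f_{h,s}(k)_+ .
\end{equation}

Let $\pi^\circ$ play a minimizer of $y_h(s,\cdot)$ at each $(h,s)$, and let $d^\circ$ be its occupancy. The second claim of Lemma~\ref{lem:tent}, together with \eqref{eq:pdl} and $\Lambda(\pi^\circ)\ge0$, gives
\[
\sum_{h,s}d^\circ_h(s)f_{h,s}(k)_+\le-k\Big(\frac1\alpha-1\Big)\ip{d^\circ}{y}\le k\Big(\frac1\alpha-1\Big)\Lambda_E .
\]
Substituting into \eqref{eq:pik},
\begin{equation}\label{eq:F}
\loss(\pi^k)+k\Lambda(\pi^k)\le F(k)+\frac k\alpha\Lambda_E,\qquad F(k):=\sum_{h,s}\big(\bar d_h(s)-d^\circ_h(s)\big)f_{h,s}(k)_+ .
\end{equation}
The weights in $F$ are nonnegative, do not depend on $k$, and sum to $\Gamma$. By the first claim of Lemma~\ref{lem:tent}, $\int_1^CF(k)\,dk/k\le\psi\Gamma$. Hence some $k\in[1,C]$ has $F(k)\le\psi\Gamma/\log C$. For this $k$, use $k\ge1$ on the left of \eqref{eq:F} and $k\le C$ on the right.
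\end{proof}

\begin{theorem}\label{thm:cover}
In every MDP and for every $C>1$, there is a Markov policy $\pi$ with
\[
d^\pi\le\frac C\alpha\,d^E\qquad\text{and}\qquad\loss(\pi)\le\frac{\psi\Gamma}{\log C}.
\]
In particular, for the softmax expert on an MDP in $\fM$, some policy has $d^\pi\le AC\,d^\beta$ and $\loss(\pi)\le\kappa\Gamma/(\beta\log C)$.
\end{theorem}

\begin{proof}
Minimize $\ip{d}{G}$ over the polytope of occupancies subject to $d\le(C/\alpha)d^E$. This linear program is feasible, since $d^E$ satisfies the constraint. By strong duality its value is
\[
\max_{\lambda\ge0}\ \min_\pi\Big\{\loss(\pi)+\ip{d^\pi}{\lambda}-\frac C\alpha\ip{d^E}{\lambda}\Big\}.
\]
Lemma~\ref{lem:dual} bounds this by $\psi\Gamma/\log C$. The last statement follows from \eqref{eq:alphapsi}.
\end{proof}

\subsection{A Regret Bound for Every Prior}

Let $I$ be the mutual information between $\theta^*$ and $\cD_0$. A subscript on $J$ indicates the model. Because of the cap, the value of $\tilde\pi_t$ carries over from the sampled model to the true one.

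\begin{lemma}\label{lem:transfer}
In every episode of Algorithm~\ref{alg:cap}, $\E\big[J_{\tilde\theta_t}(\tilde\pi_t)-J_{\theta^*}(\tilde\pi_t)\big]\le4H^2\sqrt{ACI/L}$.
\end{lemma}

The proof is in Appendix~\ref{app:transfer}.

\begin{theorem}\label{thm:bayes}
Take any prior supported on $\fM$ and any $\bar I>0$ with $\bar I\ge I$. Let $L_1=16A\beta^2H^4\bar I$. If $L>L_1$, then Algorithm~\ref{alg:cap} with $C=L/L_1$ satisfies, for all $T$,
\[
\BR_T\le\frac T\beta\left(\frac{\kappa\,\E[\Gamma]}{\log(L/L_1)}+1\right).
\]
\end{theorem}

\begin{proof}
As usual for posterior sampling \citep{osband2013}, $\tilde\theta_t$ has the same law as $\theta^*$. The Bayesian regret of episode $t$ therefore equals
\[
\E\big[J^*_{\tilde\theta_t}-J_{\tilde\theta_t}(\tilde\pi_t)\big]+\E\big[J_{\tilde\theta_t}(\tilde\pi_t)-J_{\theta^*}(\tilde\pi_t)\big].
\]
Theorem~\ref{thm:cover}, applied in the model $\tilde\theta_t$, bounds the first term by $\kappa\,\E[\Gamma]/(\beta\log C)$. Lemma~\ref{lem:transfer} bounds the second by $1/\beta$.
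\end{proof}

\begin{remark}\label{rem:info}
(a) One can always take $\bar I=HS^2A\log(L+1)$, because the $HS^2A$ transition counts form a sufficient statistic. (b) For a prior on a finite set $\Theta$ of rank-$d$ models, $I\le\log|\Theta|$ and $\Gamma\le(d-1)H$. The bound then does not involve $S$.
\end{remark}

\section{Doing Without the Posterior and the Rewards}

Exact posterior sampling is rarely practical. We now obtain the same leading term on every MDP by one pass of dynamic programming. The algorithm uses neither the rewards nor the value of $\beta$. It needs only a number $B\ge\max\{1,\beta H\}$ and a tolerance $\eta\in(0,1]$. Set
\begin{equation}\label{eq:params}
\iota=\log\frac{2HS^2AB}{\eta},\qquad\xi=\frac{\eta}{20HB},\qquad n=\Big\lceil\frac{S\iota}{\xi^2}\Big\rceil,\qquad L_0=\frac{SA^2HBn}{\eta}.
\end{equation}
Thus $L_0=\tilde O(S^2A^2H^3B^3/\eta^3)$. Let $N_h(s,a)$ and $N_h(s,a,s')$ be the counts in $\cD_0$. Call $(h,s,a)$ \emph{familiar} if $N_h(s,a)\ge n$, and in that case put
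\[
\hat c_h(s,a)=\log\frac{\max_{a'}N_h(s,a')}{N_h(s,a)},\qquad\hat P_h(s'|s,a)=\frac{N_h(s,a,s')}{N_h(s,a)} .
\]
Here $\hat c$ estimates $\beta G$, by the inversion of choice probabilities due to \citet{hotz1993}. Unfamiliar triples receive the worst possible cost, as in \citet{liu2020} and \citet{kidambi2020}.

\begin{algorithm}[h]
\caption{Pessimistic planning on log counts}\label{alg:count}
\begin{algorithmic}
\STATE \textbf{Input:} $\cD_0$, $B$, $\eta$. Set $\hat W_H\equiv0$
\FOR{$h=H-1,\dots,0$ and all $(s,a)$}
\STATE If $(h,s,a)$ is unfamiliar, set $\hat W_h(s,a)=B$
\STATE Otherwise set $\hat W_h(s,a)=\min\big\{B,\ \hat c_h(s,a)+\sum_{s'}\hat P_h(s'|s,a)\min_{a'}\hat W_{h+1}(s',a')\big\}$
\ENDFOR
\STATE In every episode, play $\hat\pi_h(s)\in\arg\min_a\hat W_h(s,a)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:oracle}
For every Markov policy $\pi$ with $d^\pi\le R\,d^\beta$,
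\[
\beta\,\E[\loss(\hat\pi)]\le\beta\loss(\pi)+2\eta+\eta\,\frac{RL_0}{AL}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:oracle}.

\begin{theorem}\label{thm:count}
For every MDP in $\fM$ and every $L>L_0$, Algorithm~\ref{alg:count} satisfies
\[
\E[\loss(\hat\pi)]\le\min\left\{\loss(\pi^\beta),\ \frac{\kappa\,\Gamma}{\beta\log(L/L_0)}\right\}+\frac{3\eta}{\beta}.
\]
If $L\ge A^HL_0$, then $\E[\loss(\hat\pi)]\le3\eta/\beta$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:oracle} to three policies. For $\pi^\beta$, take $R=1$. For the policy of Theorem~\ref{thm:cover} with $C=L/L_0$, take $R=AC$. For the optimal policy $a^*$, take $R=A^H$, which is valid because the expert agrees with it at each step with probability at least $1/A$.
\end{proof}

\section{Matching Lower Bounds}

Our hard instances chain together short copies of an environment resembling Deep Sea \citep{osband2019}. The state counts the mistakes made so far in the current copy. A secret is hidden in the states with few mistakes, which the expert almost never reaches. The agent must either guess the secret or make mistakes on purpose.

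\textbf{Construction.} Choose $b>0$ with $\beta\Delta\le b\le\beta/2$, and integers $1\le M\le S-1$, $m\ge M$ and $w\ge1$. Put
\[
g=\frac b\beta,\qquad\alpha_b=\frac1{1+(A-1)e^{-b}},\qquad q=\binom mM\alpha_b^{\,m-M}.
\]
States and actions are numbered from $0$, and the initial state is $0$. The horizon is cut into $\lfloor H/(m+1+w)\rfloor$ blocks. Block $i$ has a secret action $z_i$. Under the prior, the secrets are independent and uniform. A block has three phases.
\begin{itemize}
\item \emph{Drift, $m$ periods.} In state $j$, action $0$ pays $g$ and keeps the state. Every other action pays $0$ and leads to $\min\{j+1,M\}$.
\item \emph{Lock, one period.} All rewards are $0$. The correct action leads to state $1$ and all others lead to state $0$. In the states $j<M$, which we call \emph{hidden}, the correct action is $z_i$. In the other states it is $0$.
\item \emph{Payout, $w$ periods.} The reward is $\frac12\mathbf 1\{s=1\}+g\mathbf 1\{a=0\}$. The state is unchanged, except that the last payout period leads to state $0$.
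\end{itemize}
Any leftover periods pay $g\mathbf 1\{a=0\}$ and lead to state $0$. The dynamics are deterministic, and the rewards do not depend on the secrets.

\begin{lemma}\label{lem:hard}
These MDPs belong to $\fM$, and the following hold.
\begin{enumerate}
\item[(i)] A wrong action at a lock has gap $w/2$. In all other periods, every nonzero action has gap $g$.
\item[(ii)] For each $i$, with probability at least $1-Lq$ no demonstration visits a hidden state of block $i$. On this event, $z_i$ is uniform given $\cD_0$.
\item[(iii)] If $w\ge4TMg$, every agent has $\BR_T\ge(1-Lq)\,\big\lfloor\frac{H}{m+1+w}\big\rfloor\,TMg$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:hard}. We can now state the main result.

\begin{theorem}\label{thm:main}
(a) Fix $S,A\ge2$, $\beta\ge2\log(eA)$ and $\Delta\in[0,\frac12]$. Let $H,L\to\infty$ with $\log H=o(\log L)$ and $\log L=o(H)$, and let $1\le T=o(\log L)$. Then
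\[
\frac{\fR^*_T}{T}=(1+o(1))\,\frac{\kappa\,(S-1)H}{\beta\log L}.
\]

(b) Let $\Delta=0$ and $1\le T\le\beta/\log A$. Suppose that $u:=\lceil\log_A(2L)\rceil\le H/19$, and put
\[
X=\frac{H\log A}{\beta}\min\Big\{1,\frac{S-1}{u}\Big\}.
\]
Then $\fR^*_T\ge TX/152$. If also $L\ge L_0^2$, where $L_0$ is given by \eqref{eq:params} with $B=\beta H$ and $\eta=1$, then $\fR^*_T\le5TX$.
\end{theorem}

\begin{proof}
(a) For the upper bound, use Theorem~\ref{thm:count} with $B=\beta H$, $\eta=1$ and $\Gamma\le(S-1)H$. We have $\log L_0=O(\log H)=o(\log L)$. The term $3/\beta$ is negligible because $H/\log L\to\infty$.

For the lower bound, let $b$ attain the maximum in \eqref{eq:kappa}. By Lemma~\ref{lem:kappa}, $0<b\le\max\{\beta\Delta,\log(eA)\}\le\beta/2$. Fix $\delta>0$ and take
\[
M=S-1,\qquad m=\Big\lceil\frac{(1+\delta)\log L}{\log(1/\alpha_b)}\Big\rceil,\qquad w=\lceil4TMg\rceil .
\]
Then $Lq\le(m/\alpha_b)^ML^{-\delta}\to0$, $w=o(m)$ and $H/m\to\infty$. Lemma~\ref{lem:hard}(iii) gives
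\[
\frac{\fR^*_T}{T}\ge(1-o(1))\,\frac{b\log(1/\alpha_b)\,(S-1)H}{(1+\delta)\,\beta\log L}.
\]
Since $b\log(1/\alpha_b)=\kappa$ and $\delta$ is arbitrary, (a) follows.

(b) Take $b=\frac12\log A$, $M=\min\{S-1,u\}$, $m=16u$ and $w=2u$. The condition on $T$ gives $b\le\beta/2$ and $4TMg\le2M\le w$. Since $\alpha_b\le A^{-1/2}$ and $16e\le2^{5.5}$,
\[
q\le(16e)^uA^{-7.5u}\le A^{-2u}\le\frac1{2L}.
\]
Blocks have length at most $19u\le H$, so there are at least $H/(38u)$ of them. Lemma~\ref{lem:hard}(iii) gives
\[
\fR^*_T\ge\frac12\cdot\frac H{38u}\cdot TM\cdot\frac{\log A}{2\beta}=\frac{TX}{152}.
\]
If $L\ge L_0^2$, then $\log(L/L_0)\ge\frac12\log L$. Also $L\ge A^4$, so $u\le2\log_AL$. Using $\kappa\le\log^2A$ and $\loss(\pi^\beta)\le H\log A/\beta$, Theorem~\ref{thm:count} bounds the loss per episode by $4X+3/\beta$. Finally, $\beta X\ge19\log2>3$.
\end{proof}

By Theorem~\ref{thm:bayes} and Remark~\ref{rem:info}(a), capped iPSRL also meets the bound in (a), with the same constant, under every prior. Inverting the rate gives the price of a given improvement over the expert.

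\begin{corollary}\label{cor:samples}
Let $\Delta=0$, $\beta\ge\log A$ and $K>152$. Let $L(K)$ be the least $L$ for which $\fR^*_1\le\frac1K\cdot\frac{H\log A}{\beta}$. Then
\[
\frac1{2A}\,A^{\min\{H/19,\ (S-1)K/152\}}\ \le\ L(K)\ \le\ \operatorname{poly}(S,A,H,\beta,K)\cdot A^{\min\{H,\ 2(S-1)K\}}.
\]
\end{corollary}

\begin{proof}
At $L=L(K)$, Theorem~\ref{thm:main}(b) forces $u>H/19$ or $u\ge(S-1)K/152$. The lower bound follows from $2L>A^{u-1}$. For the upper bound, use Theorem~\ref{thm:count} with $B=\max\{1,\beta H\}$ and $\eta=\min\{1,H\log A/(6K)\}$. Then $3\eta/\beta$ is at most half the target, which settles the case $L\ge A^HL_0$. If $L\ge A^{2(S-1)K}L_0$, the term $\kappa\Gamma/(\beta\log(L/L_0))$ is also at most half the target.
\end{proof}

\begin{remark}[The cap is needed]
Let $\Delta=0$, $\beta\ge\log A$ and $u\le H/33$. Take $b=\frac12\log A$, $M=1$ and $m=w=16u$, so that $Lq\le\frac12$ as above. Uncapped iPSRL plays action $0$ throughout every drift phase, and so meets every lock in a hidden state. By Lemma~\ref{lem:hard}(ii), in its first episode it errs at each lock with probability at least $\frac14$. Hence $\BR_1\ge\lfloor H/(33u)\rfloor\cdot2u\ge H/33$. This holds however large $\beta$ is, while the expert loses at most $H\log A/\beta$.
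\end{remark}

\begin{remark}[The competence threshold]
Let $0<\Delta\le\frac12$, and take a single block with $b=\beta\Delta$, $M=w=1$ and $m=H-2$. This prior satisfies the gap and reachability assumptions of \citet{hao2023a} with $\underline p=1$. Suppose $\beta\Delta=\log((H-2)(A-1))-x$ with $e^x\le H-2$. The expert reaches the hidden state with probability $(1+e^x/(H-2))^{-(H-2)}\le2^{-e^x}$. So the first policy of iPSRL is suboptimal with probability at least $\frac14$ whenever $L\le2^{e^x-1}$. Thus their threshold on $\beta\Delta$ is in the right place up to an additive constant. Below it, the number of demonstrations needed grows doubly exponentially in the shortfall $x$.
\end{remark}

\section{Conclusions}

We have determined how far an agent can improve on a softmax expert from demonstrations alone. The minimax loss decays like $(S-1)H/(\beta\log L)$ with an explicit constant, and it is attained both by capped posterior sampling and by a reward-free planning algorithm. The upper bounds follow from Theorem~\ref{thm:cover}, which applies to any Markov demonstrator that gives the optimal actions positive probability.

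The improvement factor is measured against the expert's worst-case loss, and we do not claim the same factor on every instance. The lower bounds concern the first episodes of learning. Over long runs, online exploration gives regret $\tilde O(\sqrt{H^3SAT})$ to leading order \citep{azar2017,goo2026}, and we have not located the crossover. It would also be interesting to find the exact constant when $L$ is polynomial in $H$, or when $S$ is comparable to $\log L$.

\appendix

\section{Auxiliary Lemmas}

We use the Hellinger distance $\Hel(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. It is a metric, it does not increase when we pass to marginals, and it satisfies $\TV\le\Hel$ and $\Hel^2\le\KL$.

\begin{lemma}\label{lem:softmax}
On an MDP in $\fM$, the softmax expert has $\alpha\ge1/A$, $\psi\le\kappa/\beta$ and $\loss(\pi^\beta)\le H\log A/\beta$.
\end{lemma}

\begin{proof}
Fix $(h,s)$. Let $c_a=\beta G_h(s,a)$ and $Z=\sum_{a\ne a^*}e^{-c_a}$, so that $p_*=1/(1+Z)\ge1/A$. Let $b=\beta\bar g\ge\beta\Delta$. The distribution $(e^{-c_a}/Z)_{a\ne a^*}$ has entropy $b+\log Z$, which is at most $\log(A-1)$. Hence $Z\le(A-1)e^{-b}$ and
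\[
\beta\bar g\log(1/p_*)=b\log(1+Z)\le\varphi(b)\le\kappa .
\]
Similarly, $\pi^\beta_h(\cdot|s)$ has entropy $\sum_a\pi^\beta_h(a|s)c_a+\log(1+Z)\le\log A$. So the expert's mean gap is at most $\log A/\beta$ in every state.
\end{proof}

\begin{lemma}\label{lem:kappa}
The function $\varphi$ is strictly decreasing on $[\log(eA),\infty)$, and $\frac14\log^2A\le\max_{b\ge0}\varphi(b)\le\log^2A$.
\end{lemma}

\begin{proof}
We have $\varphi'(b)=\log(1/\alpha_b)-b(1-\alpha_b)$. The inequality $x\log(1/x)\le1-x$ and the bound $\alpha_b\ge1/A$ give
\[
\log(1/\alpha_b)\le(1-\alpha_b)\big(1+\log(1/\alpha_b)\big)\le(1-\alpha_b)\log(eA).
\]
This proves the first claim. At $b=\frac12\log A$ we have $1/\alpha_b\ge\sqrt A$, which gives the lower bound. If $b\le\log A$, then $\varphi(b)\le\log^2A$. If $b>\log A$, use $\varphi(b)\le(A-1)be^{-b}$. This is at most $\log A\le\log^2A$ for $A\ge3$, and at most $1/e<\log^22$ for $A=2$.
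\end{proof}

\begin{lemma}\label{lem:binomial}
Let $N\sim\mathrm{Bin}(L,p)$, $\iota>0$ and $n\in\mathbb N$. Then
\[
\Pr\big(|\sqrt N-\sqrt{Lp}|>\sqrt\iota\big)\le2e^{-\iota}\qquad\text{and}\qquad p\Pr(N<n)\le n/L .
\]
\end{lemma}

\begin{proof}
By the Chernoff bound, the tail of $N/L$ beyond $x$, on either side of $p$, has probability at most $\exp(-L\KL(\mathrm{Ber}(x)\|\mathrm{Ber}(p)))\le\exp(-L(\sqrt x-\sqrt p)^2)$. This gives the first claim. For the second, $\mathbf 1\{N<n\}\le n/(N+1)$ and $p\,\E[1/(N+1)]\le1/(L+1)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

Drop the index $t$. Let $\tilde\rho$ and $\rho^*$ be the laws of one expert trajectory in the models $\tilde\theta$ and $\theta^*$. Let $\tilde d$ and $d^*$ be the expert's occupancies in these models, and $\tilde P$ and $P^*$ the kernels.

\textbf{The trajectory laws are close.} We use the argument of \citet{yang1999}. Let $\hat\rho_l$ be the predictive law of the $l$th demonstration given the earlier ones. By the chain rule, $\sum_{l=1}^L\E[\KL(\rho^*\|\hat\rho_l)]=I$. So some fixed $l$ has $\E[\Hel(\rho^*,\hat\rho_l)]\le\sqrt{I/L}$. The pairs $(\tilde\theta,\cD_0)$ and $(\theta^*,\cD_0)$ have the same law, and $\hat\rho_l$ is a function of $\cD_0$. As in Lemma~3.2 of \citet{hao2023a}, the triangle inequality then gives
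\begin{equation}\label{eq:traj}
\E[\Hel(\tilde\rho,\rho^*)]\le2\sqrt{I/L}.
\end{equation}

\textbf{The kernels are close where the expert goes.} Put $e_h(s,a)=\Hel(\tilde P_h(\cdot|s,a),P^*_h(\cdot|s,a))$. Write $d_h\otimes P_h$ for the law of $(s,a,s')$ when $(s,a)\sim d_h$ and $s'\sim P_h(\cdot|s,a)$. Then
\begin{align*}
\Big(\sum_{s,a}\tilde d_h(s,a)e_h(s,a)^2\Big)^{1/2}&=\Hel(\tilde d_h\otimes\tilde P_h,\ \tilde d_h\otimes P^*_h)\\
&\le\Hel(\tilde d_h\otimes\tilde P_h,\ d^*_h\otimes P^*_h)+\Hel(d^*_h,\tilde d_h)\le2\Hel(\tilde\rho,\rho^*).
\end{align*}

\textbf{The values are close.} Let $d$ be the occupancy of $\tilde\pi$ in the model $\tilde\theta$, so that $d\le AC\tilde d$. Let $V_h\in[0,H]$ be the value function of $\tilde\pi$ in the model $\theta^*$. Telescoping and Jensen's inequality give
\begin{align*}
J_{\tilde\theta}(\tilde\pi)-J_{\theta^*}(\tilde\pi)&=\sum_{h,s,a}d_h(s,a)\sum_{s'}(\tilde P_h-P^*_h)(s'|s,a)\,V_{h+1}(s')\le H\sum_{h,s,a}d_h(s,a)e_h(s,a)\\
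&\le H\sum_h\Big(AC\sum_{s,a}\tilde d_h(s,a)e_h(s,a)^2\Big)^{1/2}\le2H^2\sqrt{AC}\,\Hel(\tilde\rho,\rho^*).
\end{align*}
Take expectations and apply \eqref{eq:traj}.\qed

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

\textbf{Estimation.} Write $\bar N$ for the expectation of a count $N$. Let $\mathcal E$ be the event that $|\sqrt{N_h(s,a,s')}-\sqrt{\bar N_h(s,a,s')}|\le\sqrt\iota$ for all $(h,s,a,s')$. By Lemma~\ref{lem:binomial}, $\Pr(\mathcal E^c)\le2HS^2Ae^{-\iota}=\eta/B$. Assume for now that $\mathcal E$ holds.

Fix $(h,s,a)$, and consider the vectors $x=(\sqrt{N_h(s,a,s')})_{s'}$ and $\bar x=(\sqrt{\bar N_h(s,a,s')})_{s'}$. They satisfy $\|x-\bar x\|_2\le\sqrt{S\iota}\le\xi\sqrt n$. Comparing their norms gives
\[
\Big|\sqrt{N_h(s,a)}-\sqrt{\bar N_h(s,a)}\Big|\le\xi\sqrt n .
\]
This holds for all $a$, so it also holds with both counts replaced by their maxima over actions.

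Now let $(h,s,a)$ be familiar. Then the square roots of
\[
\frac{\bar N_h(s,a)}{N_h(s,a)}\qquad\text{and}\qquad\frac{\max_{a'}\bar N_h(s,a')}{\max_{a'}N_h(s,a')}
\]
lie in $[1-\xi,1+\xi]$. The softmax form gives $\beta G_h(s,a)=\log\big(\max_{a'}\bar N_h(s,a')/\bar N_h(s,a)\big)$. Therefore
\begin{equation}\label{eq:cost}
|\hat c_h(s,a)-\beta G_h(s,a)|\le2\log\frac{1+\xi}{1-\xi}\le8\xi .
\end{equation}
Moreover,
\begin{equation}\label{eq:kernel}
\TV\big(\hat P_h(\cdot|s,a),P_h(\cdot|s,a)\big)\le\Big\|\frac{x}{\|x\|_2}-\frac{\bar x}{\|\bar x\|_2}\Big\|_2\le\frac{2\|x-\bar x\|_2}{\|x\|_2}\le2\xi .
\end{equation}

\textbf{Planning.} For a Markov policy $\pi'$, define $\hat W^{\pi'}$ by the recursion of Algorithm~\ref{alg:count}, with the minimum over $a'$ replaced by the average under $\pi'$. Define $W^{\pi'}$ in the same way, with $(\beta G,P)$ in place of $(\hat c,\hat P)$. Both take values in $[0,B]$. Let $\hat W(\pi')$ and $W(\pi')$ be their averages at period $0$ under $\nu$ and $\pi'$. By backward induction, $\hat\pi$ minimizes $\hat W(\cdot)$. By \eqref{eq:cost}, \eqref{eq:kernel} and another backward induction,
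\[
|\hat W(\pi')-W(\pi')|\le H(8\xi+2B\xi)\le\eta/2\qquad\text{for all }\pi'.
\]

The function $\beta(V^*_h(s)-Q^{\pi'}_h(s,a))$ is the cost-to-go of $\pi'$ for the cost $\beta G$. It is at most $\beta H\le B$, so by induction it is at most $W^{\pi'}_h(s,a)$. In the other direction, $W^{\pi'}$ is at most the cost-to-go for the cost $\beta G+B\chi$, where $\chi$ is the indicator of the unfamiliar triples. Thus
\[
\beta\loss(\pi')\le W(\pi')\le\beta\loss(\pi')+B\ip{d^{\pi'}}{\chi}.
\]
Combining these facts, on $\mathcal E$ we have
\[
\beta\loss(\hat\pi)\le\hat W(\hat\pi)+\frac\eta2\le\hat W(\pi)+\frac\eta2\le\beta\loss(\pi)+\eta+BR\ip{d^\beta}{\chi}.
\]

\textbf{Taking expectations.} The event $\mathcal E^c$ contributes at most $\beta H\cdot\eta/B\le\eta$. Since $N_h(s,a)\sim\mathrm{Bin}(L,d^\beta_h(s,a))$, Lemma~\ref{lem:binomial} gives $\E\ip{d^\beta}{\chi}\le HSAn/L$. Finally, $BR\cdot HSAn/L=\eta RL_0/(AL)$.\qed

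\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

(i) Rewards lie in $[0,1]$ because $g\le\frac12$. In payout and leftover periods the next state does not depend on the action, so nonzero actions have gap $g$. At the start of a payout phase, state $1$ is worth $w/2$ more than state $0$. So a wrong action at a lock has gap $w/2$.

Every state has a correct action at the lock, so $V^*$ is the same in all states in that period. By backward induction this remains true throughout the drift phase, where nonzero actions therefore have gap $g$. Since $w/2\ge g\ge\Delta$, the MDP belongs to $\fM$.

(ii) By (i), in each drift period the expert plays action $0$ independently with probability $\alpha_b$. Every block starts in state $0$. To reach a hidden state, the expert must play action $0$ in all periods of some set of $m-M$ drift periods. This has probability at most $q$. A union bound over the demonstrations gives the first claim.

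By (i) again, neither the transitions nor the expert's action probabilities depend on $z_i$ outside the hidden states of block $i$. So the likelihood of a dataset that avoids those states does not depend on $z_i$. This gives the second claim.

(iii) Fix a block $i$. List the steps of the $L$ demonstrations, followed by those of the agent's $T$ episodes. Stop the list at the first arrival at a hidden state of block $i$, before the action there is chosen. As in (ii), the stopped list and the agent's internal randomness are jointly independent of $z_i$. With probability at least $1-Lq$, one of the following two cases occurs.
\begin{itemize}
\item The first arrival is in one of the agent's episodes. Given the stopped list, the agent's action is then wrong with probability $1-1/A\ge\frac12$. Its expected gap is at least $w/4\ge TMg$.
\item There is no arrival. Then in each episode the agent plays at least $M$ nonzero actions in the drift phase of block $i$. Their gaps total at least $TMg$.
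\end{itemize}
Gaps are nonnegative, so the agent's expected total gap in block $i$ is at least $(1-Lq)TMg$. Summing over the blocks completes the proof.\qed

\end{document}
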